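\documentclass[12pt,onecolumn,journal]{IEEEtran}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\WOM}{\textsc{WOM}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Multi-Agent Multi-Armed Bandits by Word of Mouth: Centralized Minimax Regret without Shared Statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $N$ agents on a graph who play the same $K$-armed bandit for $T$ steps and exchange only arm indices. The number of arms may be far larger than the number of agents. We analyze word of mouth (\WOM): each agent holds one arm, tries it against the arm of a random neighbor or occasionally a random arm, and keeps the winner. Agents are anonymous, relay nothing, and share no rewards. When each comparison uses one pull of each arm, every agent has worst-case regret $\tilde O(\sqrt{\varrho KT/N}+T/N)$ plus a start-up cost, where $\varrho$ is the order of the largest effective resistance of the network. We prove that this is tight for the rule. Longer comparisons remove the term $T/N$. Word of mouth therefore attains the centralized minimax rate $\sqrt{KT/N}$, up to logarithmic factors, on complete graphs, expanders, Erd\H{o}s--R\'enyi graphs, and tori of dimension at least two. On any connected graph with maximum degree $K_G$ and diameter $D$, another tuning gives regret $\tilde O(\sqrt{(K/N+K_GD)T})$ with $\tilde O(K_GD)$ messages per agent. The main tool is a coupling that reduces every bandit instance, on every network, to a process with two types.
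\end{abstract}

\section{Introduction}

Suppose that $N$ agents on a network face the same stochastic bandit with $K$ arms. They may be servers choosing items from a large catalogue, or sensors choosing a configuration. An agent that learns alone has minimax regret of order $\sqrt{KT}$. A super agent that controls all $NT$ pulls and sees all the rewards cannot bring the regret per agent below order $\sqrt{KT/N}$.

\citet{agarwal} asked whether agents can match the super agent while sending only the index of a good arm, when $K\gg N$. Their LCC-UCB algorithm has regret $\tilde O(\sqrt{(K/N+N)T})$ on the complete graph. On a sparse graph, their agents test each recommendation before passing it on. Each test may lose some quality, these losses add up along a path, and the bound becomes $\tilde O(D^{3/2}\sqrt{(K/N+K_G)T})$. On a two-dimensional grid, this is worse than the bound for learning alone.

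We show that recommendations need not degrade with distance. In the simplest form of our rule, an agent remembers one arm. It pulls that arm once, pulls the arm of a random neighbor once, and keeps whichever paid more. With a small probability $u$, it tries a uniformly random arm in place of the neighbor's. On an expander, this gives every agent regret $\tilde O(\sqrt{KT/N}+1)$ for every $T\le NK$. This holds although the whole network stores only $N$ of the $K$ arms between rounds, and no estimate of any mean. Comparisons of growing length extend the guarantee to all $T$. On general graphs, the leading term depends on the network only through its effective resistance, which is logarithmic on a two-dimensional torus.

A heuristic from population genetics explains the rate. A newly tried arm with gap $\Delta$ is pulled about $1/\Delta$ times before it dies out, so it costs $O(1)$ whatever its gap \citep{haldane}. A newly tried best arm with advantage $\Delta$ takes over with probability about $\Delta$ \citep{kimura}. The regret per agent should thus be about $uT+K/(Nu)$, whose minimum has order $\sqrt{KT/N}$.

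The heuristic ignores arms of intermediate quality. These can shield bad arms from the best one, and the network can slide down through a chain of nearly tied arms. Lemma~\ref{lem:coupling} shows that, on every network, these effects cost only logarithmic factors.

\section{Related Works}

The rate $\tilde O(\sqrt{KT/N})$ is known for algorithms that pool reward statistics. \citet{wang} attain it with a central server. \citet{barnea} attain it for every agent on any graph by forwarding rewards and eliminations, with an additive term $\tilde O(K^2)$ when messages have logarithmic size. Our contribution is that arm indices suffice, without relaying and with almost no memory.

Messages consisting of an arm index were used by \citet{sankararaman} and \citet{chawla}, who prove instance-dependent bounds, and by \citet{agarwal}, whose minimax bounds are our starting point. The last two works assign a block of arms to each agent and keep statistics on that block.

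Imitation rules are classical \citep{ellison,schlag}, and ours is a small variant of those in the next three papers. \citet{celis} combine copying with uniform exploration on the complete graph. Their analysis gives average regret $O(\delta)$ per step with $K^{\Theta(1/\delta^2)}$ agents. \citet{su} let an agent try the arm of a neighbor, and prove that on doubly stochastic graphs all agents eventually hold the best arm with probability tending to one as $N\to\infty$. \citet{lazarsfeld} prove polylogarithmic population regret on the complete graph. They treat the means as constants, and their agents start with all arms equally represented. These results need $N\ge K$, and they do not give the minimax rate.

For our analysis, \WOM\ is a Moran-type process on a graph \citep{lieberman} with the mutation model of \citet{kingman}. Fixation of the fittest among several types, without recurrent mutation, is studied by \citet{goldberg}. Our two-type process is a biased voter model \citep{williams} with mutation. We use the graphical method of \citet{harris} and the second moment method for linear systems \citep{holley,griffeath}. To our knowledge, the coupling in Lemma~\ref{lem:coupling} and the regret bounds are new.

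\section{Problem Formulation}

There are $N\ge2$ agents, $K\ge2$ arms, and $T\ge2$ time steps. Arm $i$ gives rewards in $[0,1]$ with mean $\mu_i$, independently across pulls and agents. Arm $1$ is optimal, which the agents do not know, and $\Delta_i=\mu_1-\mu_i$. An agent replaces each reward by a coin with that bias, so we may assume Bernoulli rewards. If agent $n$ pulls $i_n(t)$ at time $t$, its regret is
\[
R_n(T)=\E\sum_{t=1}^T\Delta_{i_n(t)}.
\]
By \citet[Theorem 5.1]{auer}, any algorithm making $T'$ pulls has regret at least $\frac1{20}\min\{\sqrt{KT'},T'\}$ on some Bernoulli instance. Taking $T'=NT$, every protocol has an instance on which
\begin{equation}\label{eq:super}
\max_nR_n(T)\ge\tfrac1{20}\min\{\sqrt{KT/N},\,T\}.
\end{equation}

The agents are the vertices of a connected graph with maximum degree $K_G$ and diameter $D$. They choose neighbors using a symmetric, irreducible stochastic matrix $P$, supported on the edges and the diagonal. Our default is the Metropolis matrix, with $P_{nm}=1/\max\{\deg n,\deg m\}$ on each edge. Let $\Lambda=\mathrm{Id}-P$, let $\Gamma$ be its pseudo-inverse, and define
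\[
\varrho=\max_n\Gamma_{nn},\qquad \tau=\|\Gamma\|_{\rm op},\qquad \bar\tau=\tau\ln(eN).
\]
Thus $\tau$ is the inverse spectral gap. With conductances $P_{nm}$, the effective resistance between $n$ and $m$ is $\Gamma_{nn}+\Gamma_{mm}-2\Gamma_{nm}$, and its maximum lies in $[\varrho,4\varrho]$. We will use
\begin{equation}\label{eq:green}
\tfrac14\le\Gamma_{nn}\le\tau,\qquad \tfrac12\le\tau\le N\varrho,\qquad \|\Gamma x\|_\infty\le\bar\tau\quad\text{for }x\in[0,1]^N .
\end{equation}
The first two hold because the nonzero eigenvalues of $\Lambda$ lie in $[1/\tau,2]$ and $\tau\le\operatorname{tr}\Gamma$. For the third, write $\Gamma x=\int_0^\infty(e^{-t\Lambda}x-\bar x\one)\,dt$, where $\bar x$ is the average of $x$. Each coordinate of the integrand is at most $\min\{1,\sqrt Ne^{-t/\tau}\}$ in absolute value.

Let $\sigma$ be the smaller of $\tau$ and the diameter of the graph under edge lengths $1/P_{nm}$. The degrees along a shortest path sum to at most $3N$ \citep{feige}. Hence, for the Metropolis matrix,
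\begin{equation}\label{eq:sigma}
\sigma\le\min\{\tau,\;K_GD,\;6N\}.
\end{equation}

Throughout, $L=\lceil4\ln(KNT)\rceil$ and $C$ is a fixed, sufficiently large universal constant. The symbol $\lesssim$ hides universal constants, and $\tilde O$ also hides powers of $L$.

\section{\WOM\ Algorithm}

Algorithm~\ref{alg:wom} proceeds in rounds. In each round, every agent picks a challenger and compares it with its own arm in a duel of \emph{height} $h$ (Algorithm~\ref{alg:duel}). The duel lasts $2h^2$ steps. An epoch consists of $M$ rounds, and the height doubles after each epoch.

\begin{algorithm}[!htb]
\small
\begin{algorithmic}[1]
\STATE Draw $X_n(0)$ uniformly from $[K]$
\FOR{$r=1,2,\dots$ until time $T$}
\STATE $h=2^{\lfloor (r-1)/M\rfloor}$
\STATE With probability $u$, draw $c$ uniformly from $[K]$
\STATE Otherwise, draw $m\sim P(n,\cdot)$ and ask $m$ for $c=X_m(r-1)$
\STATE $X_n(r)=\textsc{Duel}(X_n(r-1),c,h)$
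\ENDFOR
\end{algorithmic}
\caption{\WOM$(P,u,M)$ at agent $n$}\label{alg:wom}
\end{algorithm}

\begin{algorithm}[!htb]
\small
\begin{algorithmic}[1]
\STATE $S=0$
\FOR{$h^2$ iterations}
\IF{$|S|<h$}
\STATE Pull $c$ and $i$, and add the reward of $c$ minus the reward of $i$ to $S$
\ELSE
\STATE Pull $c$ twice if $S=h$, and pull $i$ twice if $S=-h$
\ENDIF
\ENDFOR
\STATE Return $c$ with probability $\frac12+\frac S{2h}$, and $i$ otherwise
\end{algorithmic}
\caption{\textsc{Duel}$(i,c,h)$}\label{alg:duel}
\end{algorithm}

We call the case $M=\infty$ the \emph{memoryless rule}. It has $h=1$ throughout, so an agent keeps the arm that paid more and breaks ties with a coin. Between rounds it stores one arm index. For finite $M$, the agent also reads the schedule from the common clock and keeps the counter $S$ during a round. No message is sent when $m=n$.

\section{Main Result}

\begin{theorem}\label{thm:main}
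The following hold on every network, for every instance and every agent $n$.

(a) The memoryless rule with $u=\min\{\sqrt{K/(N\varrho T)},\,1/(CL\tau)\}$ satisfies
\[
R_n(T)\lesssim L^5\sqrt{\frac{\varrho KT}{N}}+L^4\frac TN+L^6\Big(1+\frac KN\Big)\tau .
\]

(b) For a choice of $u$ and $M$ that does not depend on the instance, \WOM\ uses $\tilde O(NK\varrho)$ rounds and satisfies
\[
R_n(T)\lesssim L^5\sqrt{\frac{\varrho KT}{N}}+L^6\Big(1+\frac KN\Big)\tau .
\]
\end{theorem}

The proof first describes one duel, then reduces the $K$ arms to two types, and then analyzes the two-type process. Let $\psi_h(\mu,\mu')$ be the probability that a challenger of mean $\mu'$ replaces an arm of mean $\mu$.

\begin{lemma}[One duel]\label{lem:duel}
The function $\psi_h(\mu,\mu')$ is nonincreasing in $\mu$ and nondecreasing in $\mu'$, and $\psi_h(\mu,\mu')+\psi_h(\mu',\mu)=1$. If $\mu'-\mu\ge\delta>0$, then
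\begin{equation}\label{eq:margin}
\psi_h(\mu,\mu')\ge\max\Big\{\tfrac12+\tfrac18\min\{h\delta,1\},\;1-6e^{-h\delta}\Big\}.
\end{equation}
The expected regret of \textsc{Duel}$(i,c,h)$ is at most $2h^2\Delta_i+\min\{2h^2\Delta_c,\,2h\}$.
\end{lemma}

\begin{proof}
The score is a walk with steps in $\{-1,0,1\}$ and drift $d=\mu'-\mu$. It is stopped at the time $\nu$ when it reaches $\pm h$ or completes $h^2$ steps. Symmetry is immediate. Raising $\mu'$ or lowering $\mu$ can be coupled to raise the unstopped walk at all times. The higher walk then stops at $h$ whenever the lower one does, and the lower walk stops at $-h$ whenever the higher one does. So $S_\nu$ increases, which gives monotonicity.

Let $d>0$. Optional stopping gives $\E S_\nu=d\,\E\nu$ and $\E S_\nu^2\le(2dh+1)\E\nu$. Since $S_\nu^2+\nu\ge h^2$, we get $\E\nu\ge h^2/(2+2dh)$, and so $\psi_h-\frac12\ge dh/(4+4dh)$.

By Hoeffding's lemma, a step $\xi$ satisfies $\E e^{-\lambda\xi}\le e^{-\lambda d+\lambda^2/2}$. Taking $\lambda=2d$, the walk ever reaches $-h$ with probability at most $e^{-2dh}$. Taking $\lambda=1/h$, the unstopped walk is below $h$ after $h^2$ steps with probability at most $e^{3/2-dh}$. This proves \eqref{eq:margin}.

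Relative to the better of its two arms, the duel loses at most $|d|\E\nu+2h^2|d|e^{-2|d|h}\le2h$. Its regret is also at most $2h^2(\Delta_i+\Delta_c)$.
\end{proof}

The \emph{two-type chain} with parameter $s\in(0,\frac12]$ has states $x\in\{0,1\}^N$. In each round, each agent $n$ independently receives a challenger bit. With probability $u$ this is a fresh Bernoulli$(1/K)$ bit, and otherwise it is $x_m$ with $m\sim P(n,\cdot)$. The agent also receives an independent mark, which determines its new bit:
\begin{itemize}
\item \emph{take}, with probability $\frac12-s$: the challenger bit;
\item \emph{keep}, with probability $\frac12-s$: its own bit;
\item \emph{free}, with probability $2s$: the larger of the two.
\end{itemize}
Start from $x(0)=0$, and let $q(s,W)=\max_n\Pr(x_n(W)=0)$.

\begin{lemma}[Reduction to two types]\label{lem:coupling}
Let $\delta>0$ and $\ell=(L+1)(1+\log_2K)$. Suppose that in each of the rounds $r-W+1,\dots,r$, an arm that is better by at least $\delta$ wins its duel with probability at least $\frac12+s$. Then, for every instance and every agent $n$,
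\[
\Pr\big(\Delta_{X_n(r)}>\ell\delta\big)\le q(s,W)+2^{-L}.
\]
\end{lemma}

\begin{proof}
\emph{Open paths.} Call each uniform draw of an arm a \emph{source}, including the initial draws. A \emph{node} is a source or the output of a duel. Each duel has two input slots, the own slot and the challenger slot, each filled from a node. A \emph{step} goes from such a node, through its slot, to the output. Realize each duel with an independent uniform variable $U$, letting the challenger win when $U\le\psi_h$. By Lemma~\ref{lem:duel}, for fixed $U$ a winning slot still wins if its arm improves or the opposing arm worsens.

In the last $W$ rounds, call a step \emph{open} if it uses the challenger slot and $U\le\frac12+s$, or if it uses the own slot and $U>\frac12-s$. The hypothesis gives:
\begin{quote}
$(*)$ The slot of an open step wins whenever its arm is better than the opposing arm by at least $\delta$.
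\end{quote}
In particular, the gap increases by less than $\delta$ along an open step.

Give a node the bit $1$ if an open path reaches it from a source that drew arm $1$ in the last $W$ rounds. These bits form the two-type chain. Let $o$ be the node holding $X_n(r)$. Let $\mathcal B$ be the event that $o$ has bit $1$ and gap larger than $\ell\delta$. It suffices to prove $\Pr(\mathcal B)\le2^{-L}$.

\emph{A band with few arms.} Put $w=(L+1)\delta$. The number of arms with gap at most $jw$ cannot more than double at each of $j=0,\dots,\lfloor\log_2K\rfloor$. So there is $\theta\ge0$, with $\theta+w\le\ell\delta$, for which
\[
A=\{i:\Delta_i\le\theta\},\qquad I=\{i:\theta<\Delta_i\le\theta+w\}
\]
satisfy $|I|\le|A|$.

On $\mathcal B$, take an open path from arm $1$ to $o$. Let $z_1,\dots,z_k=o$ be the nodes that follow its last node with gap below $\theta+\delta$. They visit each of the $L$ gap intervals $[\theta+j\delta,\theta+(j+1)\delta)$, $1\le j\le L$. Thus they hold at least $L$ distinct arms of $I$. If $I$ is empty, we are done.

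\emph{A process without the arms of $A$.} Generate the sources in two stages. First give each source a preliminary arm. With probability $(|A|+|I|)/K$ it is uniform in $I$, and otherwise it is uniform outside $A\cup I$. Then independently \emph{upgrade} each source whose preliminary arm is in $I$, with probability $|A|/(|A|+|I|)\ge\frac12$, to a uniform arm of $A$. The final arms are independent and uniform, so they drive the true process $X$. Let $Y$ be the process driven by the preliminary arms, with the same challenger choices and the same variables $U$. We claim:
\begin{quote}
$(**)$ At every node, either $X$ holds an arm of $A$, or $X$ and $Y$ hold copies of the same source and this source was not upgraded.
\end{quote}
This holds at sources. A duel clearly preserves it when both slots, or neither slot, hold arms of $A$ in $X$. Suppose exactly one slot does. If that slot wins in $X$, the output is in $A$. If it loses in $X$, it also loses in $Y$, where it holds a worse arm against the same opponent. This proves $(**)$.

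\emph{Many sources could have helped.} Call a step \emph{safe} if every arm of $A$, placed in its slot, would beat the arm that $Y$ has in the opposing slot. By $(**)$, if $X$ holds an arm of $A$ at the start of a safe step, it holds one at the end.

Let $\mathcal S$ be the set of sources with preliminary arm in $I$ that have a copy, in $Y$, at $o$ or at a node joined to $o$ by safe steps. If any source in $\mathcal S$ is upgraded, then $(**)$ puts an arm of $A$ at that node, and hence at $o$. So on $\mathcal B$, no source in $\mathcal S$ is upgraded.

On $\mathcal B$, the processes $X$ and $Y$ agree at $z_1,\dots,z_k$, and every step $z_j\to z_{j+1}$ is safe. Indeed, if its slot wins in $Y$, it would also win with an arm of $A$. If its slot loses in $Y$, the opposing arm is the one held at $z_{j+1}$. That arm has gap at least $\theta+\delta$, so $(*)$ applies. Hence $|\mathcal S|\ge L$ on $\mathcal B$.

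The set $\mathcal S$ is determined before the upgrades are drawn. The probability that it has at least $L$ elements, none of them upgraded, is at most $2^{-L}$.
\end{proof}

It remains to bound $q(s,W)$. For $s=\frac12$, this is a standard estimate for rumor spreading.

\begin{lemma}\label{lem:rumor}
If $u\le\frac12$ and $W\ge CL\max\{K/(Nu),\sigma\}$, then $q(\frac12,W)\le2\cdot2^{-L}$.
\end{lemma}

\begin{proof}
All marks are free, so a bit $1$ is never lost. One appears in the first $\lfloor W/2\rfloor$ rounds, except with probability $(1-u/K)^{N\lfloor W/2\rfloor}\le2^{-L}$. After that, by monotonicity, we may assume that an agent with $x_n=0$ acquires a $1$ with probability exactly $(Px)_n/2$.

Suppose $\sigma$ is the weighted diameter. The expected time to reach a given agent along a shortest weighted path is at most $2\sigma$. So each of $L$ successive blocks of $\lceil4\sigma\rceil$ rounds succeeds with probability at least $\frac12$.

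Suppose instead that $\sigma=\tau$. If there are $k\ge1$ ones, the number $\xi$ of new ones is a sum of independent Bernoulli variables. Its mean is $\lambda=x^\top\Lambda x/2$, which lies in $[k(N-k)/(2N\tau),\,k/2]$. Jensen's inequality, applied to each summand, gives $\E[\xi/(k+\xi)]\ge\lambda/(k+1+\lambda)\ge\lambda/(3k)$. Thus $N/k-1$ contracts in expectation by the factor $1-1/(6\tau)$. After $t\ge12L\tau$ rounds, a zero remains with probability at most $N^2e^{-t/(6\tau)}\le2^{-L}$.
\end{proof}

For small $s$, we work under the conditions
\begin{equation}\label{eq:cond}
CL^2\tau\le W\le T,\qquad u\le\frac1{CL\tau},
\end{equation}
and we set
\[
s_0(W)=CL\Big(\frac1N+u\varrho+\frac K{NuW}+\frac\varrho W\Big).
\]
We first record the effect of one round $x\to x'$, with expectations conditional on $x$. Let $|x|$ be the number of ones, and let $H=|x|(1-|x|/N)$. Let $b_n$ be the probability that the challenger bit of agent $n$ differs from $x_n$, and let $B=\sum_nb_n$. Then $B\ge2(1-u)x^\top\Lambda x$. Bit $n$ flips with probability $(\frac12+s)b_n$ if $x_n=0$, and with probability $(\frac12-s)b_n$ if $x_n=1$. Therefore
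\[
g:=\E x'-x=-\tfrac{1-u}2\Lambda x+\tfrac u2\big(\tfrac1K\one-x\big)+sb .
\]
The flips are independent, $\Gamma\one=0$, and $x^\top\Gamma\Lambda x=H$. It follows that
\begin{align}
\E|x'|-|x|&=\tfrac u2\big(\tfrac NK-|x|\big)+sB,\label{eq:drift1}\\
\E[x'^\top\Gamma x']-x^\top\Gamma x&=-(1-u)H-u\,x^\top\Gamma x+2s\,x^\top\Gamma b+g^\top\Gamma g+\sum_n\Gamma_{nn}\Var x'_n.\label{eq:drift2}
\end{align}
The gain $sB$ in \eqref{eq:drift1} is small when the ones are clustered. Subtracting a multiple of \eqref{eq:drift2} trades it for a multiple of $H$, which depends only on their number.

\begin{lemma}[Positive density]\label{lem:density}
Assume \eqref{eq:cond} and $s_0(W)\le s\le\frac12$. Then $\Pr(|x(r)|\le N/6)\le2e^{-L}$ for $W/2\le r\le W$.
\end{lemma}

\begin{proof}
Let $\gamma=\min\{s/(10\varrho),1/(16\bar\tau)\}$ and $V(x)=|x|-\gamma\,x^\top\Gamma x$. The assumptions give $u\le\gamma/4\le1/32$. By \eqref{eq:green}, $\frac{15}{16}|x|\le V\le|x|$, and flipping one bit changes $V$ by at most $2$.

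Splitting $g$ into its three terms gives
\[
g^\top\Gamma g\le\tfrac38B+\tfrac34u^2x^\top\Gamma x+3s^2\tau B .
\]
Also $|x^\top\Gamma b|\le\bar\tau B$ and $\Var x'_n\le b_n$. So \eqref{eq:drift2} is at most $-(1-u)H+(4s\bar\tau+\frac52\varrho)B$, and
\begin{equation}\label{eq:driftV}
\E V(x')\ge V(x)+\tfrac u2\big(\tfrac NK-|x|\big)+\gamma(1-u)H+\tfrac s2B .
\end{equation}

Reveal the bits $x'_n$ one at a time. The martingale differences of $V(x')$ are $c_n(x'_n-\E x'_n)$, with $c_n$ predictable and $|c_n|\le2$. Using $e^y\le1+y+y^2$ for $|y|\le1$, we obtain for $0<\kappa\le s/8$ that
\[
\E e^{-\kappa(V(x')-\E V(x'))}\le e^{4\kappa^2B}\le e^{\kappa sB/2}.
\]
The last term of \eqref{eq:driftV} cancels this factor. Since $u\le\gamma/4\le1/32$, we conclude that
\[
\E e^{-\kappa V(x')}\le
\begin{cases}
e^{-\kappa uN/(2K)}\,e^{-\kappa(1+\gamma/4)V(x)},&|x|\le N/2,\\
e^{-\kappa N/3},&|x|>N/2.
\end{cases}
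\]
Put $\phi_r(\kappa)=\E e^{-\kappa V(x(r))}$ and $\kappa_0=12L/N\le s/8$. For $\kappa_0\le\kappa\le s/8$,
\[
\phi_r(\kappa)\le e^{-\kappa uN/(2K)}\,\phi_{r-1}\big(\min\{(1+\gamma/4)\kappa,\,s/8\}\big)+e^{-4L}.
\]
Iterate this from $\kappa_0$. The argument reaches $s/8$ within $\lceil8L/\gamma\rceil\le W/4$ iterations, and at least $W/4$ iterations remain. Hence
\[
\phi_r(\kappa_0)\le e^{-suNW/(64K)}+We^{-4L}\le2e^{-3L}.
\]
Finally, $\Pr(|x(r)|\le N/6)\le e^{\kappa_0N/6}\phi_r(\kappa_0)\le2e^{-L}$.
\end{proof}

We now pass from positive density to a bound at each agent.

\begin{lemma}[Each agent]\label{lem:agent}
Assume \eqref{eq:cond} and $s_0(W)\le s\le\frac12$. Then $q(s,W)\lesssim s_0(W)/s$.
\end{lemma}

\begin{proof}
Let $t=\lceil L(8\varrho/s+4\tau)\rceil\le W/2$. Condition on $x=x(W-t)$. By Lemma~\ref{lem:density}, and since $e^{-L}\le1/N$, we may assume $\bar x\ge\frac16$.

\emph{A linear system.} Call an update \emph{lethal} if it has a fresh challenger and the mark take. This has probability $p=u(\frac12-s)$. For a nonlethal update that consults an agent $m$, set $\omega=1,\frac12,0$ for take, free and keep respectively. For the other nonlethal updates, set $\omega=0$. For lethal updates, draw $(m,\omega)$ afresh from the nonlethal law.

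Let $\chi=0$ for lethal updates and $\chi=1/(1-p)$ for the others. Then $\chi$ is independent of $(m,\omega)$, has mean $1$, and has variance $\beta=p/(1-p)\le u$. Start from $\zeta=x$, and run
\[
\zeta'_n=\chi\,\big((1-\omega)\zeta_n+\omega\zeta_m\big)
\]
for the last $t$ rounds, using the variables of the update of agent $n$. By induction, $\zeta_n(t)>0$ implies $x_n(W)=1$. We will bound the mean and variance of $\zeta_n(t)$.

We compute one round for a general variance $\beta$. Let $a=(1-u)/(1-p)\in[\frac12,1]$ be the probability of a consultation under the nonlethal law, and put
\[
\mathcal E=\zeta^\top\Lambda\zeta,\qquad Q=\zeta^\top\Gamma\zeta,\qquad Z=N\bar\zeta^2,\qquad F=\|\zeta\|^2-Z .
\]
In a consultation, $\E\omega=\frac12$ and $\E[\omega(1-\omega)]=s/2$. Hence $\E\zeta'=\zeta-\frac a2\Lambda\zeta$, and
\begin{equation}\label{eq:moments}
\begin{aligned}
\E\|\zeta'\|^2&\le(1+\beta)\|\zeta\|^2-as\mathcal E,&
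v:=\sum_n\Var\zeta'_n&\le a\mathcal E+\beta\|\zeta\|^2,\\
\E Z'&=Z+v/N,&
\E Q'&\le Q-F/4+\varrho v .
\end{aligned}
\end{equation}
The last bound uses $(1-a\lambda/2)^2/\lambda\le1/\lambda-\frac14$ for every eigenvalue $\lambda\in(0,2]$ of $\Lambda$. Set $\gamma=s/(2\varrho)$.

\emph{The system with $\chi\equiv1$.} Call it $\zeta^0$. By \eqref{eq:moments}, $F+\gamma Q$ decreases in expectation by at least $\gamma F/4$. Since $Q\le\tau F$, it contracts by the factor $1-1/(8\varrho/s+4\tau)$. Its initial value is at most $N^2$, so $\E F(t)\le N^2e^{-L}\le N^{-2}$.

The first bound in \eqref{eq:moments} shows that the expected sum of $a\mathcal E$ over all rounds is at most $N/s$. So the martingale $\bar\zeta^0$ has variance at most $1/(Ns)$. Now $|\zeta^0_n-\bar\zeta^0|^2\le F$, and $s_0(W)\le\frac12$ forces $N\ge12$. Therefore
\begin{equation}\label{eq:clean}
\E\zeta^0_n(t)\ge\tfrac16-\tfrac1N\ge\tfrac1{12},\qquad \Var\zeta^0_n(t)\le\frac4{Ns}.
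\end{equation}

\emph{The effect of lethal updates.} Given all the pairs $(m,\omega)$, trace two independent walks backward from agent $n$. Each moves to $m$ with probability $\omega$ and stays otherwise. Let $n_1,n_2$ be their endpoints, and let $J$ be the number of updates that both pass through. Expanding the recursion gives $\E\zeta_n(t)=\E\zeta^0_n(t)$ and $\E\zeta_n(t)^2=\E[(1+\beta)^Jx_{n_1}x_{n_2}]$. Hence
\begin{equation}\label{eq:overlap}
\Var\zeta_n(t)\le\Var\zeta^0_n(t)+\E(1+\beta)^J-1 .
\end{equation}

To control $J$, keep the law of $(m,\omega)$, start from $\zeta=\one$, and use mean-one multipliers with the larger variance $\beta_*=\gamma/6$. For $\Psi=\|\zeta\|^2+\gamma Q+\frac{Ns}2Z$, the bounds \eqref{eq:moments} give
\[
\E\Psi'\le\Psi+(1+s)\beta_*\|\zeta\|^2-\tfrac\gamma4F\le\Psi+\tfrac\gamma4Z\le\Big(1+\frac1{4N\varrho}\Big)\Psi .
\]
Initially $\Psi\le N^2$. Since $s\ge1/N$ and $\tau\le N\varrho$,
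\[
\E(1+\beta_*)^J\le\E\Psi(t)\le N^2e^{t/(4N\varrho)}\le e^{4L}.
\]
Let $\eta=\ln(1+\beta)/\ln(1+\beta_*)$. Then $\eta\le24u\varrho/s\le1/(4L)$, and Jensen's inequality gives $\E(1+\beta)^J\le e^{4L\eta}\le1+8L\eta$. By \eqref{eq:clean}, \eqref{eq:overlap} and Chebyshev's inequality,
\[
\Pr(\zeta_n(t)=0)\lesssim\frac{1/N+Lu\varrho}s\lesssim\frac{s_0(W)}s .\qedhere
\]
\end{proof}

We return to the bandit. Let $\varepsilon_r=\max_n\E\Delta_{X_n(r)}$.

\begin{lemma}[Expected gap]\label{lem:gap}
Suppose that rounds $r-W+1,\dots,r$ have heights at least $h$, that $u\le\frac12$, and that $CL\max\{K/(Nu),\sigma\}\le W\le T$. Then $\varepsilon_r\lesssim L^3/h+2^{-L}$. If \eqref{eq:cond} also holds, then
\begin{equation}\label{eq:gap}
\varepsilon_r\lesssim\frac{L^4}h\Big(\frac1N+u\varrho+\frac K{NuW}+\frac\varrho W\Big)+2^{-L}.
\end{equation}
\end{lemma}

\begin{proof}
Write $\Delta=\Delta_{X_n(r)}$. By \eqref{eq:margin}, Lemma~\ref{lem:coupling} applies with $\delta=2L/h$ and $s=\frac12-6e^{-2L}$. All marks are then free, except with probability $12NWe^{-2L}$. Lemma~\ref{lem:rumor} gives $\Pr(\Delta>2L\ell/h)\lesssim2^{-L}$. Since $\Delta\le1$,
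\[
\E\Delta\lesssim2^{-L}+\ell\int_0^{2L/h}\Pr(\Delta>\ell\delta)\,d\delta .
\]
As $\ell\lesssim L^2$, this proves the first claim. It also proves \eqref{eq:gap} when $s_0=s_0(W)>\frac18$.

Otherwise, for $\delta\ge8s_0/h$ take $s=\frac18\min\{h\delta,1\}\ge s_0$. Lemmas~\ref{lem:coupling} and~\ref{lem:agent} bound the integrand by $O(s_0/s)$. The integral is then $O\big((s_0/h)(\ln(1/s_0)+L)\big)=O(Ls_0/h)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:duel}, the expected regret of an agent in a round $r$ of height $h$ is at most
\begin{equation}\label{eq:round}
4h^2\varepsilon_{r-1}+2uh .
\end{equation}
The terms $2^{-L}$ from Lemma~\ref{lem:gap} contribute $O(1)$ in total, and we omit them.

(a) For $r<CL^2\tau+CLK/(Nu)$, use $\varepsilon_r\le1$. For larger $r$, use \eqref{eq:gap} with $W=r$ and $h=1$. Summing \eqref{eq:round}, and using $\frac14\le\varrho\le\tau$, we get for any $u\le1/(CL\tau)$ and $T'\le T$ that
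\begin{equation}\label{eq:sum}
R_n(T')\lesssim L^4\Big(\frac{T'}N+u\varrho T'\Big)+L^5\Big(\frac K{Nu}+\tau\Big).
\end{equation}
The stated $u$ has $u\varrho T\le\sqrt{\varrho KT/N}$ and $K/(Nu)\le\sqrt{\varrho KT/N}+CL\tau K/N$. This proves (a).

(b) Let $M_0=\lceil C^2L^2NK\varrho\rceil$. If $T<2M_0$, use the rule of part (a), since then $T/N\lesssim L\sqrt{\varrho KT/N}$. Otherwise take $M=M_0$ and $u=1/(CLN\varrho)$. By \eqref{eq:green}, all hypotheses of Lemma~\ref{lem:gap} hold with $W=M$, and the bracket in \eqref{eq:gap} is $O(1/N)$.

By \eqref{eq:sum}, epoch $0$ costs $O(L^4M/N+L^5\tau)$. In epoch $j\ge1$, the preceding $M$ rounds always have heights at least $2^{j-1}$. By \eqref{eq:gap} and \eqref{eq:round}, this epoch costs $O(L^42^jM/N)$. Epoch $j$ starts only if $2^j\le\sqrt{2T/M}$. Therefore
\[
R_n(T)\lesssim L^4\frac{\sqrt{MT}}N+L^5\tau\lesssim L^5\sqrt{\frac{\varrho KT}N}+L^5\tau .
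\]
In both cases there are $O(LM_0)$ rounds.
\end{proof}

\begin{corollary}\label{cor:opt}
With the tuning of Theorem~\ref{thm:main}(b), if $\varrho=\tilde O(1)$ then $R_n(T)=\tilde O(\sqrt{KT/N}+K+N)$. If $\tau=\tilde O(1)$, then $R_n(T)=\tilde O(\sqrt{KT/N}+1)$ for all $K$, $N$ and $T$, and the memoryless rule attains this bound for all $T\le NK$.
\end{corollary}

\begin{proof}
The first claim uses $\tau\le N\varrho$. For the second, $\varrho\le\tau$, the regret is at most $T$, and $\min\{T,K/N\}\le\sqrt{KT/N}$. For the third, $T/N\le\sqrt{KT/N}$ when $T\le NK$.
\end{proof}

By \eqref{eq:super}, no protocol improves the leading term by more than logarithmic factors for $T\ge K/N$, whatever its memory and communication.

\begin{remark}
For $1$-sub-Gaussian rewards with means in $[0,1]$, as in \citet{agarwal}, clip each reward at $\pm C\sqrt L$ and rescale to $[0,1]$. Clipping moves each mean by at most $1/T$. So all our upper bounds hold with an extra factor $O(\sqrt L)$.
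\end{remark}

\section{Extension to Few Messages on General Networks}

Theorem~\ref{thm:main} uses many unreliable comparisons, and an agent may send a request in every round. The same rule can use a few reliable comparisons. Resistance then plays no role, and the network enters additively.

\begin{theorem}\label{thm:few}
Let $\alpha=\sigma/(\sigma+K/N)$. Run \WOM\ with the matrix $(1-\alpha)\mathrm{Id}+\alpha P$, with $u=\frac12$, and with $M=\lceil2CL(\sigma+K/N)\rceil$. Then every agent satisfies
\[
R_n(T)\lesssim L^{7/2}\sqrt{(K/N+\sigma)T},
\]
and sends and receives $O(\sigma L^2)$ arm indices in expectation.
\end{theorem}

\begin{proof}
For the new matrix, $\sigma$ becomes $\sigma/\alpha=\sigma+K/N$. Epoch $0$ costs at most $\min\{T,2M\}\le\sqrt{2MT}$. In epoch $j\ge1$, the first claim of Lemma~\ref{lem:gap} applies with $W=M$ and $h=2^{j-1}$. By \eqref{eq:round}, this epoch costs $O(L^32^jM)$. Summing over $2^j\le\sqrt{2T/M}$ gives $O(L^3\sqrt{MT})$.

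In each round, an agent sends a request with probability at most $\alpha$. Since $P$ is symmetric, it answers at most $\alpha$ requests in expectation. There are $O(L)$ epochs, and $\alpha M\lesssim\sigma L$.
\end{proof}

By \eqref{eq:sigma}, this uses no more messages than LCC-UCB-GRAPH, up to logarithmic factors. Under the square root, it replaces $D^3(K/N+K_G)$ by $K/N+\min\{\tau,K_GD,N\}$. The centralized rate is thus attained on every connected graph when $K\ge N^2$. On the complete graph, it is attained for all $K\ge N$ with $O(L^2)$ messages per agent.

\section{Lower Bound}

We now show that the first two terms of Theorem~\ref{thm:main}(a) are the true worst-case regret of the memoryless rule. Let $\varrho_*=\min_n\Gamma_{nn}$. This equals $\varrho$ on vertex-transitive graphs with the Metropolis matrix.

\begin{theorem}\label{thm:lower}
Let $T\ge4(K/N+N/K)\bar\tau^2/\varrho_*$. For every $u\in[0,1]$, there is an instance on which the memoryless rule satisfies
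\[
\frac1N\sum_nR_n(T)\gtrsim\sqrt{\frac{\varrho_*KT}N}+\frac TN .
\]
\end{theorem}

\begin{proof}
Take $\mu_1=\frac12+s$ and all other means $\frac12-s$, with $s\le\frac14$. The indicators $x_n=\one\{X_n=1\}$ form exactly the two-type chain, started from independent Bernoulli$(1/K)$ bits. Here $\Var x'_n\ge(\frac14-s^2)b_n\ge b_n/8$.

Let $W=\lfloor T/2\rfloor\ge\tau$. Call $s$ \emph{hard} if the average of $\E|x(r)|$ over $0\le r<W$ is at most $3N/4$. An agent pulls its own arm in every round, so a hard $s$ gives average regret $\Omega(sT)$. Put $z=|x|-N/K$. By \eqref{eq:drift1},
\begin{equation}\label{eq:z}
\E z(r)=s\sum_{j<r}(1-u/2)^{r-1-j}\,\E B(j).
\end{equation}
Since $K\ge2$, a value $s$ is hard if $\E z(r)$ averages to at most $N/4$. We exhibit three hard values.

\emph{Random drift.} Let $s=1/(128N)$. Conditional on $x$,
\[
\E z'^2\ge(1-u)z^2-2sNB+B/8\ge(1-u/2)z^2-uN^2/2+B/16 .
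\]
Iterating, and using $z^2\le N^2$, shows that the sum in \eqref{eq:z} is at most $32N^2$. So $s$ is hard, and the regret is $\Omega(T/N)$.

\emph{Too little exploration.} Let $\kappa=\frac14\min\{1,K/(N(1+uT))\}$ and $s=\kappa/32$. For a Bernoulli variable $\xi$, the bound $e^{-y}\ge1-y+y^2/3$ on $[-1,1]$ gives $\ln\E e^{-\kappa\xi}\ge-\kappa\E\xi+\frac14\kappa^2\Var\xi$. With \eqref{eq:drift1}, this yields $\E e^{-\kappa|x'|}\ge e^{-\kappa|x|-\kappa uN/(2K)}$. Hence
\[
\E e^{-\kappa|x(r)|}\ge e^{-\kappa N(1+uT)/K}\ge e^{-1/4}.
\]
If $\kappa N\ge4$, then $\Pr(|x(r)|\le N/2)\ge e^{-1/4}-e^{-2}>\frac12$, so $s$ is hard. If $\kappa N<4$, use the previous instance. In both cases the regret is $\Omega(\kappa T)$.

\emph{Too much exploration.} Let $u>0$ and $s=\frac1{100}\varrho_*\min\{u,1/\bar\tau\}$. We have $0\le x^\top\Gamma x\le\tau N/4$, so \eqref{eq:drift2} is at least $-N(1+u\tau)/4+\varrho_*B/16$. Summing over $W\ge\tau$ rounds, the average of $\E B$ is at most $4N(2+u\tau)/\varrho_*$. By \eqref{eq:z}, the average of $\E z$ is at most
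\[
\frac{2s}u\cdot\frac{4N(2+u\tau)}{\varrho_*}\le\frac N4 .
\]
So $s$ is hard.

Finally, let $u_*=\sqrt{K/(N\varrho_*T)}$, which is at most $1/\bar\tau$. If $u\ge u_*$, the third instance gives regret $\Omega(\varrho_*u_*T)=\Omega(\sqrt{\varrho_*KT/N})$. If $u<u_*$, the second gives
\[
\kappa T\gtrsim\min\Big\{T,\;\frac{KT}N,\;\frac K{Nu_*}\Big\}=\sqrt{\frac{\varrho_*KT}N},
\]
because $T\ge\varrho_*\max\{K/N,N/K\}$. Take the worse of this instance and the first one.
\end{proof}

When $\varrho_*$ and $\varrho$ are comparable, the condition on $T$ says, up to logarithms, that the first term of Theorem~\ref{thm:main}(a) dominates the start-up cost. In that range, the best worst-case regret of the memoryless rule is $\tilde\Theta(\sqrt{\varrho KT/N}+T/N)$. Theorem~\ref{thm:lower} concerns this rule only, whereas \eqref{eq:super} holds for all protocols.

\section{Evaluations}

We evaluate the proved bounds on standard networks; we report no simulations. The complete graph has $\tau=O(1)$. With high probability, so does the Erd\H{o}s--R\'enyi graph $G(N,p)$ for $p\ge2\ln N/N$, since its degrees are comparable and its normalized spectral gap is bounded below \citep{hoffman}. The torus of fixed dimension $d$ has $D=\Theta(N^{1/d})$ and $\tau=\Theta(N^{2/d})$. Its resistance $\varrho$ is $\Theta(N)$ for $d=1$, $\Theta(\log N)$ for $d=2$, and $\Theta(1)$ for $d\ge3$ \citep{levin}. Table~\ref{tab} shows the resulting bounds. The cycle row uses Theorem~\ref{thm:few}, and the other rows use Theorem~\ref{thm:main}(b).

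\begin{table}[!htb]
\centering
\caption{Regret bounds per agent, without logarithmic factors.}\label{tab}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lll}
\hline
Network & \citet{agarwal} & \WOM\\
\hline
Complete graph & $\sqrt{(K/N+N)T}$ & $\sqrt{KT/N}+1$\\
$G(N,p)$ & $\sqrt{(K/N+Np)T}$ & $\sqrt{KT/N}+1$\\
Torus, $d=3$ & $N^{1/2}\sqrt{(K/N+1)T}$ & $\sqrt{KT/N}+(K+N)N^{-1/3}$\\
Torus, $d=2$ & $N^{3/4}\sqrt{(K/N+1)T}$ & $\sqrt{KT/N}+K+N$\\
Cycle & $N^{3/2}\sqrt{(K/N+1)T}$ & $\sqrt{(K/N+N)T}$\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}

Anonymous agents that hold one arm and try the arms of their neighbors attain the minimax rate of a super agent on every network of polylogarithmic resistance, up to logarithmic factors and a start-up cost. The population may be much smaller than the number of arms. When $K\ge N^2$, the same rule attains that rate on every connected graph with $\tilde O(K_GD)$ messages per agent. We have not optimized the powers of the logarithm, and the tunings use $K$, $N$, $T$ and the network parameters $\varrho$, $\tau$ and $\sigma$. It remains open whether the logarithms can be removed, and whether agents can tune the rule without knowing these quantities.

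\begin{thebibliography}{99}
\bibitem[Agarwal et~al.(2022)]{agarwal} M.~Agarwal, V.~Aggarwal, and K.~Azizzadenesheli. Multi-agent multi-armed bandits with limited communication. \emph{JMLR}, 23(212), 2022. arXiv:2102.08462.
\bibitem[Auer et~al.(2002)]{auer} P.~Auer, N.~Cesa-Bianchi, Y.~Freund, and R.~Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM J. Comput.}, 32(1), 2002.
\bibitem[Barnea et~al.(2025)]{barnea} I.~Barnea, T.~Lancewicki, and Y.~Mansour. Individual regret in cooperative stochastic multi-armed bandits. \emph{NeurIPS}, 2025. arXiv:2411.06501.
\bibitem[Celis et~al.(2017)]{celis} L.~E. Celis, P.~Krafft, and N.~Vishnoi. A distributed learning dynamics in social groups. \emph{PODC}, 2017. arXiv:1705.03414.
\bibitem[Chawla et~al.(2020)]{chawla} R.~Chawla, A.~Sankararaman, A.~Ganesh, and S.~Shakkottai. The gossiping insert-eliminate algorithm for multi-agent bandits. \emph{AISTATS}, 2020.
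\bibitem[Ellison and Fudenberg(1995)]{ellison} G.~Ellison and D.~Fudenberg. Word-of-mouth communication and social learning. \emph{Quart. J. Econ.}, 110(1), 1995.
\bibitem[Feige et~al.(1990)]{feige} U.~Feige, D.~Peleg, P.~Raghavan, and E.~Upfal. Randomized broadcast in networks. \emph{Random Struct. Algorithms}, 1(4), 1990.
\bibitem[Goldberg et~al.(2023)]{goldberg} L.~A. Goldberg, M.~Roth, and T.~Schwarz. Parameterised approximation of the fixation probability of the dominant mutation in the multi-type Moran process. arXiv:2303.08118, 2023.
\bibitem[Griffeath(1983)]{griffeath} D.~Griffeath. The binary contact path process. \emph{Ann. Probab.}, 11(3), 1983.
\bibitem[Haldane(1937)]{haldane} J.~B.~S. Haldane. The effect of variation on fitness. \emph{Amer. Naturalist}, 71, 1937.
\bibitem[Harris(1978)]{harris} T.~E. Harris. Additive set-valued Markov processes and graphical methods. \emph{Ann. Probab.}, 6(3), 1978.
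\bibitem[Hoffman et~al.(2021)]{hoffman} C.~Hoffman, M.~Kahle, and E.~Paquette. Spectral gaps of random graphs and applications. \emph{Int. Math. Res. Not.}, 2021.
\bibitem[Holley and Liggett(1981)]{holley} R.~Holley and T.~Liggett. Generalized potlatch and smoothing processes. \emph{Z. Wahrsch. Verw. Gebiete}, 55, 1981.
\bibitem[Kimura(1962)]{kimura} M.~Kimura. On the probability of fixation of mutant genes in a population. \emph{Genetics}, 47(6), 1962.
\bibitem[Kingman(1978)]{kingman} J.~F.~C. Kingman. A simple model for the balance between selection and mutation. \emph{J. Appl. Probab.}, 15(1), 1978.
\bibitem[Lazarsfeld and Alistarh(2023)]{lazarsfeld} J.~Lazarsfeld and D.~Alistarh. Simple opinion dynamics for no-regret learning. arXiv:2306.08670, 2023.
\bibitem[Levin and Peres(2017)]{levin} D.~Levin and Y.~Peres. \emph{Markov Chains and Mixing Times}. AMS, second edition, 2017.
\bibitem[Lieberman et~al.(2005)]{lieberman} E.~Lieberman, C.~Hauert, and M.~Nowak. Evolutionary dynamics on graphs. \emph{Nature}, 433, 2005.
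\bibitem[Sankararaman et~al.(2019)]{sankararaman} A.~Sankararaman, A.~Ganesh, and S.~Shakkottai. Social learning in multi agent multi armed bandits. \emph{POMACS}, 3(3), 2019.
\bibitem[Schlag(1998)]{schlag} K.~Schlag. Why imitate, and if so, how? A boundedly rational approach to multi-armed bandits. \emph{J. Econ. Theory}, 78(1), 1998.
\bibitem[Su et~al.(2019)]{su} L.~Su, M.~Zubeldia, and N.~Lynch. Collaboratively learning the best option on graphs, using bounded local memory. \emph{POMACS}, 3(1), 2019. arXiv:1811.03968.
\bibitem[Wang et~al.(2020)]{wang} Y.~Wang, J.~Hu, X.~Chen, and L.~Wang. Distributed bandit learning: Near-optimal regret with efficient communication. \emph{ICLR}, 2020. arXiv:1904.06309.
\bibitem[Williams and Bjerknes(1972)]{williams} T.~Williams and R.~Bjerknes. Stochastic model for abnormal clone spread through epithelial basal layer. \emph{Nature}, 236, 1972.
\end{thebibliography}

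\end{document}
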